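# Limits of Closed-Form Parameter Estimation Under Controlled Communication With Non-Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensor that stays silent with a Gaussian-shaped probability lets a remote estimator compute the maximum-likelihood estimator (MLE) of a Gaussian mean in closed form. At transmission rate $r$ in dimension $m$, this scheme retains at best a fraction $1-(1-r)^{1+2/m}$ of the Fisher information. We ask whether other measurement laws allow a better closed-form tradeoff. We consider i.i.d. measurements from a natural exponential family with a density, and triggers that use no unsent past measurement. We characterize the triggers for which the MLE of the mean is affine in the data. Whenever the measurement law is symmetric and infinitely divisible, none of them beats the Gaussian tradeoff, at any rate or in any dimension. The proof rests on a sharp inequality: $t^{m/2}p_t(0)$ is nonincreasing for every symmetric Lévy process with bounded densities $p_t$. Without symmetry or divisibility, the information loss is still at least $1/e$ times the Gaussian loss, and no larger constant holds for all rates and dimensions. Finally, we extend the closed-form estimator to additive symmetric infinitely divisible noise with a density and finite variance. When the trigger is centered at the true parameter, Gaussian noise is again uniquely best.**

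***Index Terms*—Event-based communication, maximum likelihood estimation, Cramér–Rao bounds, exponential families, infinite divisibility.**

## I. Introduction

WIRELESS sensors spend much of their energy on the radio, so an estimator often receives only a fraction of their measurements. If a sensor inspects each measurement before deciding whether to send it, its silence also carries information. Using this information is costly, because the likelihood of a silence is an integral over the unsent value.

Several works address this difficulty for Gaussian data. For example, You *et al.* [2] analyzed a threshold scheduler whose MLE is computed numerically. Han *et al.* [3] randomized the decision so that the Kalman filter remains exact. Wu *et al.* [4] designed Gaussianity-preserving schedules over a finite horizon, and Kung *et al.* [5] showed that packet drops obstruct such designs.

Our starting point is the work of Han, You, Xie, Wu and Shi [1]. Under their stochastic trigger, a silence enters the likelihood as a down-weighted measurement of known value, and the MLE is a weighted average. With optimal parameters, the fraction of Fisher information retained at rate $r$ is

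$$\eta_{\rm G}(r)=1-(1-r)^{1+2/m}. \tag{1}$$

At low rates a packet is thus worth $1+2/m$ measurements. Remark 5 of [1] notes that other distributions may need other triggers, but does not say which ones or how well they can perform.

Our answers involve convolution powers, which underlie exponential dispersion models [6]. They also appear in the condition of Akyol *et al.* [7] for linearity of conditional means. The performance question becomes one about how fast the peak of a density falls under convolution. Rogozin [8] and Bobkov and Chistyakov [9] bounded this peak for an integer number of summands. Low rates correspond to convolution powers close to one, where those bounds are uninformative. Artstein *et al.* [10] proved the sharp monotonicity for Shannon entropy. We need a counterpart for the peak of the density, which we have not found in the literature.

This paper makes four contributions.

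1) We characterize the memoryless triggers with an affine MLE in natural exponential families with a density.
2) We prove that $t^{m/2}p_t(0)$ is nonincreasing for symmetric Lévy processes with bounded densities. Consequently, these triggers *cannot improve on* (1) at any symmetric infinitely divisible law.
3) For every family with a density, we bound their possible improvement of the loss by a factor $e$, and the worth of a packet by $1+6.52/m$ measurements. We construct families that beat (1) and approach the factor $e$ in high dimension at rates near one.
4) For additive symmetric infinitely divisible noise with a density and finite variance, we find all triggers that keep the estimator of [1] consistent. For centered triggers, (1) again bounds its efficiency, now relative to the full sample mean.

Section II states the problem. Sections III–VI treat the four contributions in order, Section VII gives examples, and Section VIII concludes.

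*Notations:* $\hat f(\omega)=\int e^{i\omega^\top x}f(x)\,dx$ is the characteristic function of a density $f$, and likewise for a law. If a law $P$ has a moment generating function (mgf) near the origin, $P^{*t}$ denotes the law, when one exists, whose mgf there is the $t$-th power of that of $P$. A law is *symmetric* if it is symmetric about its mean. We abbreviate infinitely divisible as ID. The order $\preceq$ is the semidefinite order.

## II. Problem Statement

Let $x_1,\dots,x_N\in\mathbb R^m$ be i.i.d. with law

$$P_\theta(dx)=\exp\big(\theta^\top x-A(\theta)\big)F(dx),\qquad \theta\in\Theta, \tag{2}$$

where $\Theta$ is open and convex. The mean is $\mu(\theta)=\nabla A(\theta)$ and the covariance is $\Sigma(\theta)=\nabla^2A(\theta)\succ0$. We call the family *continuous* if $F$ has a Lebesgue density.

A *trigger* is a measurable function $s:\mathbb R^m\to[0,1]$. The sensor stays silent ($\gamma_k=0$) with probability $s(x_k)$, and otherwise sends $x_k$ ($\gamma_k=1$). The probability of silence is $\alpha(\theta)=\int s\,dP_\theta$. A *policy* selects the trigger at time $k$ from the data received before time $k$. This includes the adaptive scheme of [1], and excludes any dependence on unsent past measurements.

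*Definition 1:* A trigger is *linear* if there are a vector $b$ and a matrix $K$ with

$$\nabla\ln\alpha(\theta)=b-K\mu(\theta)\quad\text{for all }\theta\in\Theta. \tag{3}$$

We write $T=I-K$ and $\bar t=\operatorname{tr}(T)/m$. The trigger that always transmits also counts as linear, with $b=0$ and $K=0$. A policy is linear if all its triggers are.

Under a linear policy, the likelihood equation for the mean is

$$\Big[\sum_{k=1}^N\gamma_kI+(1-\gamma_k)K_k\Big]\hat\mu_N=\sum_{k=1}^N\gamma_kx_k+(1-\gamma_k)b_k. \tag{4}$$

For Gaussian data, the trigger $s(x)=\exp(-\frac12(x-\tau)^\top\Delta^{-1}(x-\tau))$ of [1] is linear, with $K=\Sigma(\Sigma+\Delta)^{-1}$ and $b=K\tau$. Then (4) is the MLE of [1, Theorem 1] with identity observation matrices.

Let $\mathfrak I_N$ be the Fisher information of the received data. The *rate* and the *efficiency* at $\theta$ are

$$r=\frac1N\sum_{k=1}^N\mathbb E\gamma_k,\qquad \eta=\frac1{mN}\operatorname{tr}\big(\mathfrak I_N\Sigma^{-1}\big),$$

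and $1-\eta$ is the *loss*. When $\Sigma=I$, the spectral radius of the normalized Cramér–Rao bound, which is the criterion of [1], is at least $1/\eta$.

We study three questions.

1) Which triggers are linear?
2) How far can a linear policy exceed (1)?
3) What remains true for additive non-Gaussian noise?

## III. Triggers With a Closed-Form MLE

We first note that (3) is necessary for an affine MLE. Lemma 1 and Theorem 1 are proved in the Appendix.

*Lemma 1:* Let the family be continuous. Suppose that, for $x$ in a set of positive Lebesgue measure, the MLE from one packet $x$ and one silence exists in $\Theta$, and the corresponding mean is affine in $x$. Then the trigger is linear.

From now on we fix $\theta$ and use affine coordinates in which $P_\theta$ has zero mean and identity covariance. This does not change linearity, $r$, $\eta$, or the eigenvalues of $T$. Let $Q=sP_\theta/\alpha$ be the law of a measurement given silence.

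*Theorem 1:* A trigger with $\alpha>0$ is linear if and only if there are an orthogonal decomposition $\mathbb R^m=\bigoplus_jE_j$, laws $P_j$ on $E_j$, numbers $t_j\ge0$ and a vector $b$ such that

$$P_\theta=\bigotimes_jP_j,\qquad Q=\text{the translate by }b\text{ of }\bigotimes_jP_j^{*t_j}. \tag{5}$$

In this case $T=t_jI$ on $E_j$. If $t_j>0$, the characteristic function of $P_j^{*t_j}$ has modulus $|\hat P_j|^{t_j}$ everywhere.

We write $m_j=\dim E_j$. The constraint $s\le1$ is equivalent to

$$\alpha Q\le P_\theta. \tag{6}$$

Designing a linear trigger therefore means fitting a multiple of a shifted convolution power under the measurement law.

*Remark 1:* If $T=tI$, then $\alpha(\theta)\propto\exp(b^\top\theta-(1-t)A(\theta))$. The conjugate priors of Diaconis and Ylvisaker [11] thus remain conjugate, as Gaussian priors do in [1, Section VI]. If such triggers exist for arbitrarily small $t>0$, as in [1], then $P_\theta$ is ID. Indeed, for each $c>0$, the sum of $\lfloor c/t\rfloor$ independent copies of $P_\theta^{*t}$ converges in law to $P_\theta^{*c}$.

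*Lemma 2:* Let $\phi$ be convex. If every linear trigger satisfies $\alpha\bar t\ge\phi(\alpha)$ at $\theta$, then every linear policy satisfies $1-\eta\ge\phi(1-r)$. For a fixed trigger, $1-\eta=\alpha\bar t$.

*Proof:* Given the past, the $k$-th increment of the score is the conditional mean of $x_k-\mu$ given the $k$-th packet or silence. It has mean zero. By the law of total variance, its covariance is $\Sigma-\alpha_k\operatorname{Cov}(Q_k)$. By (3), $\operatorname{Cov}(Q_k)=\nabla^2(A+\ln\alpha_k)=T_k\Sigma$. Hence $1-\eta=N^{-1}\sum_k\mathbb E[\alpha_k\bar t_k]$, and Jensen's inequality applies. ■

In the Gaussian case, $\tau=\mu$ and $\Delta=\delta\Sigma$ give $\bar t=\delta/(1+\delta)$ and $\alpha=\bar t^{\,m/2}$, which is (1).

## IV. Optimality of the Gaussian Tradeoff

By the Lévy–Khintchine formula [12], the modulus of an ID characteristic function is $e^{-\psi}$, where

$$\psi(\omega)=\tfrac12\omega^\top S\omega+\int(1-\cos a^\top\omega)\,L(da). \tag{7}$$

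Here $S\succeq0$, and $L$ is a measure on $\mathbb R^m\setminus\{0\}$ with $\int\min(1,|a|^2)L(da)<\infty$. For a law symmetric about zero, the characteristic function itself is $e^{-\psi}$. Put

$$Z(t)=\int e^{-t\psi(\omega)}d\omega .$$

The symmetric Lévy process with exponent $\psi$ has a bounded density $p_t$ exactly when $Z(t)<\infty$. In that case $\max p_t=p_t(0)=(2\pi)^{-m}Z(t)$.

We will represent $e^{-\psi}$ as an average of products of squared cosines, and we first treat one such product. For $S\succ0$ and a finite list $\Pi=(a_1,\dots,a_n)$, define

$$\rho_\Pi(\omega)=e^{-\omega^\top S\omega/2}\prod_{i=1}^n\cos^2\frac{a_i^\top\omega}2,\qquad W(\Pi)=\int\rho_\Pi(\omega)\,d\omega.$$

*Lemma 3:* Let $\langle\cdot\rangle$ denote the mean under the density $\rho_\Pi/W(\Pi)$. Then

$$m\le\langle\omega^\top S\omega\rangle+2\sum_{i=1}^n\Big(1-\frac{W(\Pi)}{W(\Pi\setminus a_i)}\Big). \tag{8}$$

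*Proof:* Put $y_i=\tan(a_i^\top\omega/2)$ and

$$w_i=\langle1+y_i^2\rangle=W(\Pi\setminus a_i)/W(\Pi).$$

Off a null set,

$$\xi:=-\nabla\ln\rho_\Pi=S\omega+\sum_iy_ia_i,\qquad\nabla\xi=S+\tfrac12\sum_i(1+y_i^2)a_ia_i^\top,$$

and $\nabla^2\rho_\Pi=\rho_\Pi(\xi\xi^\top-\nabla\xi)$. Both terms are integrable, since each pole is cancelled by its own cosine factor. As $\rho_\Pi$ is a Schwartz function, its Hessian integrates to zero. Therefore

$$\langle\xi\xi^\top\rangle=S+\tfrac12\sum_iw_ia_ia_i^\top=:J.$$

Define the matrix $C$ and the column vector $v$ by

$$C=\big[S^{1/2},\ \sqrt{w_1/2}\,a_1,\dots,\sqrt{w_n/2}\,a_n\big],\qquad v=\big(S^{1/2}\omega,\ \sqrt{2/w_1}\,y_1,\dots,\sqrt{2/w_n}\,y_n\big).$$

Then $J=CC^\top$ and $\xi=Cv$. The matrix $C^\top J^{-1}C$ is an orthogonal projection, so

$$m=\langle\xi^\top J^{-1}\xi\rangle\le\langle|v|^2\rangle=\langle\omega^\top S\omega\rangle+2\sum_i\frac{w_i-1}{w_i}.\qquad■$$

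*Theorem 2:* Let $\psi$ have the form (7), let $0<t_1<t_2$, and suppose $Z(t_1)<\infty$. Put $h_t(a)=p_t(a)/p_t(0)$. Then

$$\ln\frac{t_1^{m/2}Z(t_1)}{t_2^{m/2}Z(t_2)}\ \ge\ \frac12\int_{t_1}^{t_2}\!\!\int\big(1-h_t(a)\big)^2L(da)\,dt. \tag{9}$$

In particular, $t^{m/2}p_t(0)$ is nonincreasing wherever it is finite. It is strictly decreasing there unless $L=0$.

*Proof:* Assume first that $S\succ0$ and that $L$ is finite. Let $\Pi$ be a Poisson point process with intensity $2L$. Since $2\sin^2(u/2)=1-\cos u$,

$$\mathbb E\rho_\Pi(\omega)=e^{-\psi(\omega)},\qquad\mathbb EW(\Pi)=Z(1).$$

The Mecke equation [13, Theorem 4.1] states that, for nonnegative measurable $G$,

$$\mathbb E\sum_iG(a_i,\Pi\setminus a_i)=2\int\mathbb E\,G(a,\Pi)\,L(da).$$

Put $c=c(a,\Pi)=W(\Pi\cup a)/W(\Pi)\in(0,1]$. Multiply (8) by $W(\Pi)$ and take expectations. The Mecke equation with $G(a,\Pi)=W(\Pi)\,c(1-c)$ gives

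$$mZ(1)\le\int\omega^\top S\omega\,e^{-\psi}d\omega+4\int\mathbb E\big[W(\Pi)\,c(1-c)\big]L(da).$$

Under the probability weight $W(\Pi)/Z(1)$, the mean of $c$ is

$$\frac1{Z(1)}\int\cos^2\frac{a^\top\omega}2\,e^{-\psi}d\omega=\frac{1+h_1(a)}2.$$

Since $c(1-c)$ is concave, $4\,\mathbb E[W(\Pi)c(1-c)]\le Z(1)(1-h_1(a)^2)$.

Let $\langle\cdot\rangle_t$ denote the mean under $e^{-t\psi}/Z(t)$, so that $h_t(a)=\langle\cos a^\top\omega\rangle_t$. Using $1-h^2=2(1-h)-(1-h)^2$, we obtain

$$m\le2\langle\psi\rangle_1-\int(1-h_1)^2\,dL.$$

The same inequality for the exponent $t\psi$ reads

$$-\frac d{dt}\ln\big(t^{m/2}Z(t)\big)=\langle\psi\rangle_t-\frac m{2t}\ge\frac12\int(1-h_t)^2\,dL,$$

and integration gives (9).

In the general case, replace $S$ by $S+\varepsilon I$ and restrict $L$ to $\{|a|>1/n\}$. Let $n\to\infty$ and then $\varepsilon\to0$. For $t\ge t_1$, both $Z(t)$ and $h_t(a)$ converge by dominated convergence. The dominating functions are $e^{-t_1\varepsilon|\omega|^2/2}$ in the first limit and $e^{-t_1\psi}$ in the second. Fatou's lemma then gives (9). Finally, $h_t(a)<1$ for $a\ne0$, which gives strictness. ■

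The next lemma connects Theorem 2 with the constraint (6).

*Lemma 4:* Let the family be continuous and the trigger linear, with $\alpha>0$. Then every $t_j$ is positive and $P_j^{*t_j}$ has a density $f_j$. For $p=2$,

$$\alpha\le\prod_{j:\,t_j<1}\frac{\int|\hat f_j|^{\,p-1+1/t_j}}{\int|\hat f_j|^{\,p}}, \tag{10}$$

and all the integrals are finite. If $P_\theta$ is symmetric and ID, the same holds for $p=1$.

*Proof:* By (6), $Q$ has a density, which gives the first assertions. If no $t_j$ is below one, (10) is trivial. Otherwise, project (6) onto the blocks with $t_j<1$. This gives $\alpha f(\cdot-b)\le g$ for product densities $f$ and $g$, with

$$|\hat f|=\prod|\hat f_j|,\qquad|\hat g|=\prod|\hat f_j|^{1/t_j}.$$

Let $\varphi_\varepsilon$ be the density with characteristic function $e^{-\varepsilon|\omega|^2}$. For $p=2$, integrate the inequality against $(f*\varphi_\varepsilon)(\cdot-b)$. For $p=1$, integrate it against $\varphi_\varepsilon(\cdot-b)$. In the latter case $\hat f$ is real and has no zeros, so it is positive. In both cases Parseval's identity gives

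$$\alpha\int|\hat f|^pe^{-\varepsilon|\omega|^2}\le\int|\hat f|^{p-1}|\hat g|\,e^{-\varepsilon|\omega|^2}.$$

By the Riemann–Lebesgue lemma, $|\hat g|\le\frac\alpha2|\hat f|$ outside some ball $\mathcal B$. Thus $\frac\alpha2\int|\hat f|^pe^{-\varepsilon|\omega|^2}\le\operatorname{vol}(\mathcal B)$ for every $\varepsilon$, and so $\hat f\in L^p$. Let $\varepsilon\to0$ and factor the integrals. ■

*Theorem 3:* Let the family be continuous, and let $P_\theta$ be symmetric and ID. At this $\theta$, every linear policy satisfies

$$\eta\le1-(1-r)^{1+2/m}.$$

For $0<r<1$, equality is attainable if and only if $P_\theta$ is Gaussian.

*Proof:* Each $P_j$ is symmetric and ID. Let $Z_j$ be its function $Z$. Lemma 4 with $p=1$, Theorem 2, and the arithmetic–geometric mean inequality give

$$\alpha\le\prod_{j:\,t_j<1}\frac{Z_j(1)}{Z_j(t_j)}\le\prod_{j:\,t_j<1}t_j^{m_j/2}\le\prod_jt_j^{m_j/2}\le\bar t^{\,m/2}. \tag{11}$$

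Apply Lemma 2 with $\phi(\alpha)=\alpha^{1+2/m}$.

Since $\phi$ is strictly convex, equality requires a trigger with $\alpha=1-r$ and equality throughout (11). Then all $t_j$ equal $\alpha^{2/m}<1$, and Theorem 2 forces $L=0$. Conversely, the trigger of [1] attains the bound for Gaussian data. ■

*Remark 2:* The restriction comes from the closed form. Let $x$ be the sum of an $\mathcal N(0,\sigma^2)$ variable and an independent symmetric integer-valued compound Poisson variable that is nonzero with probability in $(0,r)$. This law is symmetric and ID. As $\sigma\to0$, the nonlinear rule "send if $|x|>1/2$" has rate below $r$ and efficiency tending to one.

## V. Bounds for All Continuous Families

We now drop the symmetry assumption, and then divisibility as well. We use Beckner's sharp Hausdorff–Young inequality [14]: for $1<q\le2$, $q'=q/(q-1)$ and $f\in L^q(\mathbb R^d)$,

$$(2\pi)^{-d}\int|\hat f|^{q'}\le\big(q^{q'/q}/q'\big)^{d/2}\|f\|_q^{q'}. \tag{12}$$

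Its use for bounding convolutions follows [9]. Put

$$\Phi(t)=t(1+t)^{1/t-1},\qquad\kappa=\frac2{1-\ln2}<6.52.$$

*Theorem 4:* In a continuous family, every linear trigger satisfies

$$\alpha^2\le\prod_{j:\,t_j<1}\Phi(t_j)^{m_j} \tag{13}$$

at every $\theta$. Every linear policy satisfies

$$1-\eta\ge\max\Big\{\frac1e(1-r)^{1+2/m},\ (1-r)^{1+\kappa/m}\Big\}, \tag{14}$$

and hence $\eta\le(1+\kappa/m)\,r$. If $P_\theta$ is ID, then $1/e$ may be replaced by $1/2$ and $\kappa$ by $4$.

*Proof:* Consider a block of dimension $d$, with $t=t_j<1$ and $f=f_j$. Take $q=1+t$, so that $q'=1+1/t$. By Jensen's inequality under the density $f$,

$$\|f\|_q^{q'}=\Big(\int f\cdot f^t\Big)^{1/t}\le\int f^2=(2\pi)^{-d}\int|\hat f|^2.$$

By (12), the corresponding factor in (10) with $p=2$ is at most $\Phi(t)^{d/2}$. This proves (13).

Clearly $\Phi(t)\le et$. For $0<t<1$, convexity gives $(1+t)\ln(1+t)\le2t\ln2$. Together with $\ln(1/t)\ge2(1-t)/(1+t)$, this yields

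$$\frac{1-t}t\ln(1+t)\le\ln2\cdot\ln\frac1t,$$

that is, $\Phi(t)\le t^{2/\kappa}$. Both upper bounds on $\Phi$ are at least one for $t\ge1$, so the omitted blocks may be restored in (13). The arithmetic–geometric mean inequality then gives

$$\alpha^{2/m}\le\min\{e\bar t,\ \bar t^{\,2/\kappa}\}.$$

Now (14) follows from Lemma 2, and the bound on $\eta$ from Bernoulli's inequality.

If $P_\theta$ is ID, then $|\hat P_j|=e^{-\psi_j}$ with $\psi_j$ of the form (7). The factor in (10) is $Z_j(1+t)/Z_j(2t)$, which is at most $(2t/(1+t))^{d/2}$ by Theorem 2. Since $2t/(1+t)\le\min\{2t,\sqrt t\}$, the same argument applies. ■

The next theorem shows that (1) can be beaten, and that the factor $e$ is exact. Its proof is in the Appendix.

*Theorem 5:*

1) Fix $t=1/n$, where $n\ge2$ is an integer. There are continuous families in dimensions $m\to\infty$, with symmetric $P_\theta$, and linear triggers with $T=tI$, such that $\alpha^{2/m}\to\Phi(t)$. Consequently, $1/e$ in (14) cannot be replaced by a larger absolute constant.
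2) For $m=1$, let $\ell(r)$ be the infimum of the loss over continuous families, parameters and fixed linear triggers of rate $r$. Then $\ell(r)\sim\frac\pi6(1-r)^3$ as $r\to1$.

## VI. Parameter Estimation in Additive Non-Gaussian Noise

Now let $x_k=\theta+\nu_k$ with $\theta\in\mathbb R^m$. Assume that the noise is i.i.d., symmetric and ID, with a density, zero mean, identity covariance and characteristic function $e^{-\psi}$. Examples are Laplace noise and Gaussian noise with symmetric Poisson impulses of finite variance.

Fix $\tau\in\mathbb R^m$ and $\Delta\succ0$, and put $K=(I+\Delta)^{-1}$. We keep the estimator of [1]:

$$\hat\theta_N=\Big[\sum_{k=1}^N\gamma_kI+(1-\gamma_k)K\Big]^{-1}\sum_{k=1}^N\big[\gamma_kx_k+(1-\gamma_k)K\tau\big]. \tag{15}$$

The sensor is silent with probability $s(\tau-x_k)$, where $s$ is not almost everywhere zero. We call $s$ *matched* if $\hat\theta_N\to\theta$ almost surely for every $\theta$.

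In general (15) is no longer an MLE. We therefore compare it with the mean of all $N$ measurements, whose covariance is $I/N$. The following theorem is proved in the Appendix.

*Theorem 6:* Let $\delta_j$ be the distinct eigenvalues of $\Delta$, and let $\omega_j$ be the components of $\omega$ in its eigenspaces.

1) The trigger $s$ is matched if and only if $\psi(\omega)=\sum_j\psi_j(\omega_j)$ and $s$ is almost everywhere a positive multiple of a density with characteristic function $\exp(-\sum_j\delta_j\psi_j)$.
2) Let $s$ be matched and $\theta=\tau$, and let $r$ be the rate. Then $\sqrt N(\hat\theta_N-\theta)\xrightarrow{d}\mathcal N(0,V)$, where

$$\frac1m\operatorname{tr}V^{-1}\le1-(1-r)^{1+2/m}.$$

Equality is possible only for Gaussian noise.

*Remark 3:* For $\Delta=\delta I$, the trigger must have the shape of the $\delta$-th convolution power of the noise density. The trigger of [1] is the Gaussian instance of this rule. Once $s$ is known to be integrable, part 1 reduces to the classical linear-regression condition studied in [7].

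## VII. Examples

All the examples are scalar.

### A. Gamma Measurements

For the gamma family of shape two, take $s(x)=b/x$ for $x\ge b>0$, and $s(x)=0$ otherwise. Then $\alpha=(2b/\mu)e^{-2b/\mu}$ and $K=1/2$. A silence counts as half a measurement of value $2b$. At $b=\mu/2$, the rate is $0.632$ and $\eta=0.816$, compared with $\eta_{\rm G}=0.950$.

### B. Necessity of Divisibility and Continuity

Let $P_\theta$ be the law of the sum of five independent uniform variables on $[-\frac12,\frac12]$, and let $Q$ be the law of one of them. The density of $P_\theta$ is at least $11/24$ on that interval. Thus $\alpha=11/24$ and $t=1/5$ are feasible, and $\eta=0.908>0.904=\eta_{\rm G}$. Theorem 3 therefore fails without infinite divisibility.

For Poisson data, staying silent exactly when $x=0$ is a linear trigger with zero loss. Theorem 4 therefore fails without a density.

### C. Laplace Noise

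For unit-variance Laplace noise and $\Delta=1$, the trigger $s(z)=e^{-\sqrt2|z|}$ is matched. At $\theta=\tau$ its rate is $1/2$ and $V^{-1}=9/14$. At the same rate, random dropping gives $1/2$ and the Gaussian bound is $7/8$.

## VIII. Concluding Remarks

The closed-form estimator of [1] extends beyond Gaussian data through convolution powers. For memoryless linear triggers in continuous exponential families, its tradeoff cannot be improved at symmetric ID laws, and its loss cannot be reduced by more than a factor $e$ at any law.

Two questions remain open. We do not know whether Theorem 3 holds without symmetry. The examples of Theorem 5 also have rates near one, so the largest worth of a packet at low rates is located only between $1+2/m$ and $1+\kappa/m$.

## Appendix

*Proof of Lemma 1:* Write $\mu(\hat\theta)=Cx+c$. The likelihood equation is

$$x=\mu(\hat\theta)-\nabla\ln\alpha(\hat\theta).$$

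Since $\mu$ is a diffeomorphism onto its image, $Cx+c$ determines $x$ on a set of positive measure. By Fubini's theorem, $C$ is invertible. Thus $\nabla\ln\alpha=\mu-C^{-1}(\mu-c)$ on a set of parameters of positive measure. Both sides are real analytic, so they agree on $\Theta$. ■

*Proof of Theorem 1:* Put $\tilde A=A+\ln\alpha$. The log-mgfs of $P_\theta$ and $Q$ are $A(\theta+z)-A(\theta)$ and $\tilde A(\theta+z)-\tilde A(\theta)$. Condition (3) reads $\nabla\tilde A=b+T\nabla A$, and so $\nabla^2\tilde A=T\nabla^2A$.

At the fixed $\theta$ this gives $T=\operatorname{Cov}(Q)\succeq0$. Since Hessians are symmetric, $T$ commutes with $\nabla^2A$ everywhere. Hence $\nabla^2A$ is block diagonal along the eigenspaces $E_j$ of $T$. Near $z=0$, the two log-mgfs therefore have the forms

$$\sum_jA_j(z_j)\qquad\text{and}\qquad b^\top z+\sum_jt_jA_j(z_j).$$

An mgf near the origin determines the law, so (5) follows. Conversely, (5) gives (3) near $\theta$, and then on $\Theta$ by analyticity.

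Let $M$ and $\tilde M$ be the mgfs of $P_j$ and $P_j^{*t_j}$. They are holomorphic on a tube $\{|\operatorname{Re}z|<\varepsilon\}$. The identity $M\nabla\tilde M=t_j\tilde M\nabla M$ holds for small real $z$, and hence on the tube. Removing the zeros of $M\tilde M$ leaves a connected dense open set. On this set $\ln|\tilde M|-t_j\ln|M|$ has zero derivative, and it vanishes at the origin. For $t_j>0$, continuity gives $|\tilde M|=|M|^{t_j}$ on the whole tube, which contains the points $i\omega$. ■

*Proof of Theorem 5:*

1) Let $\mathcal B$ be the centered ball of radius $\sqrt m$, and let $Q$ be uniform on it. Let $g$ be the density of the sum of $n$ independent copies of $Q$. Take $F(dx)=g(x)dx$ and $\theta=0$. By Theorem 1, there is a linear trigger with $T=tI$ and

$$\alpha=\operatorname{vol}(\mathcal B)\inf_{x\in\mathcal B}g(x)=\operatorname{vol}(\mathcal B)^{1-n}\inf_{x\in\mathcal B}\operatorname{vol}(D_x),$$

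where $D_x=\{(y_1,\dots,y_{n-1})\in\mathcal B^{n-1}:x-\sum_iy_i\in\mathcal B\}$.

Fix $0<v<1+t$. Let $\zeta_1,\dots,\zeta_n$ be i.i.d. $\mathcal N(0,vI)$ with average $\bar\zeta$, and put $y_i=tx+\zeta_i-\bar\zeta$. Then $\sum_{i\le n}y_i=x$, and

$$\mathbb E|y_i|^2/m\le t^2+v(1-t)<1.$$

The Gaussian vector $Y=(y_1,\dots,y_{n-1})$ has covariance determinant $(v^{n-1}t)^m$. Its entropy is therefore $H=\frac m2\ln((2\pi ev)^{n-1}t)$.

Both $|y_i|^2$ and the log-density at $Y$ have variance $O(m)$, uniformly in $x\in\mathcal B$. By Chebyshev's inequality, for large $m$ it holds with probability at least $1/2$ that $Y\in D_x$ and the density at $Y$ is at most $\exp(-H+m^{2/3})$. Hence

$$\operatorname{vol}(D_x)\ge\tfrac12\exp(H-m^{2/3}).$$

Since $\operatorname{vol}(\mathcal B)\le(2\pi e)^{m/2}$, we get $\liminf\alpha^{2/m}\ge v^{n-1}t$. Letting $v\uparrow1+t$ and using (13) proves the limit.

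The ratio of the loss $\alpha t$ to the Gaussian loss $\alpha^{1+2/m}$ thus tends to $(1+1/n)^{1-n}$. This tends to $1/e$ as $n\to\infty$.

2) Let $U_n$ be the density of the sum of $n$ independent uniform variables on $[-\frac12,\frac12]$. It is symmetric and unimodal. By the local limit theorem, $\sqrt n\,U_n(x)\to\sqrt{6/\pi}$ for fixed $x$.

Choose the largest $n$ with $U_n(1/2)\ge1-r$. The family generated by $U_n$ admits $t=1/n$ and $\alpha=1-r$, with $Q$ uniform. Its loss is $(1-r)/n\sim\frac\pi6(1-r)^3$.

For the converse we use Rogozin's theorem [8]: a sum of $n$ independent real variables with densities bounded by $M$ has density at most $MU_n(0)$.

Consider a linear trigger with $t\le1/2$, and put $n=2\lfloor1/(2t)\rfloor$. Let $f$ and $g$ be as in the proof of Lemma 4. Then $|\hat g|\le|\hat f|^n$, which is integrable. So $g$ is bounded, and by (6) so is $f$. Moreover, $|\hat f|^n$ is the characteristic function of a sum of $n$ independent variables with densities $f(\pm\,\cdot)$. Therefore

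$$\alpha\|f\|_\infty\le\|g\|_\infty\le\frac1{2\pi}\int|\hat f|^n\le\|f\|_\infty U_n(0).$$

Thus $t/\alpha^2\ge\pi/6-o(1)$ as $t\to0$. If $t$ stays bounded away from zero while $\alpha\to0$, then $t/\alpha^2\to\infty$. Since the loss is $\alpha t$, the converse follows. ■

*Proof of Theorem 6:*

1) Put $y=\tau-\theta$ and $u(y)=\mathbb E\,s(y-\nu)$. By the strong law of large numbers, $s$ is matched exactly when $\mathbb E[\gamma\nu+(1-\gamma)Ky]=0$ for all $y$. Equivalently,

$$u(y)Ky=\mathbb E[\nu\,s(y-\nu)]\quad\text{for all }y. \tag{16}$$

We first show that (16) forces $s$ to be integrable. For a bounded function $w\ge0$, let $\mathcal M_w(R)$ be the supremum of its integrals over balls of radius $R$. Put $\beta=\|K^{-1}\|\,\mathbb E|\nu|$. Using $u\le1$ for $|y|\le R_0$ and (16) elsewhere, we get

$$\mathcal M_u(R)\le(2R_0)^m+(\beta/R_0)\,\mathcal M_s(R).$$

A ball of radius $2R$ is covered by $5^m$ balls of radius $R$. So whenever $\Pr\{|\nu|\le R\}\ge1/2$,

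$$\mathcal M_s(R)\le2\mathcal M_u(2R)\le2\cdot5^m\mathcal M_u(R).$$

Taking $R_0=4\cdot5^m\beta$ bounds $\mathcal M_s(R)$ independently of $R$. Hence $s=cq$ for a constant $c>0$ and a bounded density $q$. By (16), $\int|y|u(y)\,dy\le\beta c$, so $q$ has a finite first moment.

Both sides of (16) are now continuous and integrable. Taking Fourier transforms shows that (16) is equivalent to

$$\nabla\hat q=-\hat q\,\Delta\nabla\psi. \tag{17}$$

Solving (17) along rays gives $\hat q=e^{-\chi}$ with $\nabla\chi=\Delta\nabla\psi$. As $\psi\in C^2$, the matrix $\Delta\nabla^2\psi$ is symmetric, so $\nabla^2\psi$ commutes with $\Delta$. Hence $\psi=\sum_j\psi_j(\omega_j)$ and $\chi=\sum_j\delta_j\psi_j$. Conversely, a density of this form has finite variance and satisfies (17), and therefore (16).

2) Put $T=I-K$, whose eigenvalues are $t_j=\delta_j/(1+\delta_j)$. Since $q$ is bounded, $Z_j(\delta_j)<\infty$. Since $s\le1$, we have $c\le1/q(0)$ for the continuous version of $q$. By Theorem 2,

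$$\alpha=u(0)\le\prod_j\frac{Z_j(1+\delta_j)}{Z_j(\delta_j)}\le(\det T)^{1/2}\le\bar t^{\,m/2}. \tag{18}$$

The central limit theorem and Slutsky's theorem give $V=D^{-1}GD^{-1}$, where

$$D=I-\alpha T,\qquad G=I-\alpha\,\mathbb E[\nu\nu^\top\mid\gamma=0].$$

Given silence, the blocks of $\nu$ are independent and symmetric, so the last expectation is block diagonal. By Parseval's identity, its $j$-th block is

$$\frac1{Z_j(1+\delta_j)}\int\big(\nabla^2\psi_j-\nabla\psi_j\nabla\psi_j^\top\big)e^{-(1+\delta_j)\psi_j}. \tag{19}$$

By (7) and the unit covariance, $-I\preceq\nabla^2\psi_j\preceq I$. Together with $\psi_j\ge0$, this gives $|\nabla\psi_j|^2\le2\psi_j$. Since $Z_j(\delta_j)<\infty$, the function $e^{-(1+\delta_j)\psi_j}$ and its first two derivatives are integrable. Its Hessian therefore integrates to zero, and (19) equals

$$\frac{t_j}{Z_j(1+\delta_j)}\int\nabla^2\psi_j\,e^{-(1+\delta_j)\psi_j}\preceq t_jI.$$

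It follows that $G\succeq D\succ0$ and $V^{-1}\preceq D$. By (18),

$$\tfrac1m\operatorname{tr}V^{-1}\le1-\alpha\bar t\le1-\alpha^{1+2/m}.$$

Equality requires equality in (18). By Theorem 2, every block of the noise is then Gaussian. ■

## References

[1] D. Han, K. You, L. Xie, J. Wu, and L. Shi, "Optimal parameter estimation under controlled communication over sensor networks," *IEEE Trans. Signal Process.*, vol. 63, 2015, doi: 10.1109/TSP.2015.2469639.

[2] K. You, L. Xie, and S. Song, "Asymptotically optimal parameter estimation with scheduled measurements," *IEEE Trans. Signal Process.*, vol. 61, no. 14, pp. 3521–3531, 2013.

[3] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," *IEEE Trans. Autom. Control*, vol. 60, no. 10, pp. 2661–2675, 2015.

[4] J. Wu, X. Ren, D. Han, D. Shi, and L. Shi, "Finite-horizon Gaussianity-preserving event-based sensor scheduling in Kalman filter applications," *Automatica*, vol. 72, pp. 100–107, 2016.

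[5] E. Kung *et al.*, "On the nonexistence of event-based triggers that preserve Gaussian state in presence of package-drop," in *Proc. Amer. Control Conf.*, 2017.

[6] B. Jørgensen, "Exponential dispersion models," *J. Roy. Statist. Soc. B*, vol. 49, no. 2, pp. 127–162, 1987.

[7] E. Akyol, K. Viswanatha, and K. Rose, "On conditions for linearity of optimal estimation," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, pp. 3497–3508, 2012.

[8] B. A. Rogozin, "An estimate for the maximum of the convolution of bounded densities," *Theory Probab. Appl.*, vol. 32, no. 1, pp. 48–56, 1987.

[9] S. G. Bobkov and G. P. Chistyakov, "Bounds on the maximum of the density for sums of independent random variables," *J. Math. Sci.*, vol. 199, no. 2, pp. 100–106, 2014.

[10] S. Artstein, K. Ball, F. Barthe, and A. Naor, "Solution of Shannon's problem on the monotonicity of entropy," *J. Amer. Math. Soc.*, vol. 17, no. 4, pp. 975–982, 2004.

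[11] P. Diaconis and D. Ylvisaker, "Conjugate priors for exponential families," *Ann. Statist.*, vol. 7, no. 2, pp. 269–281, 1979.

[12] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*. Cambridge, U.K.: Cambridge Univ. Press, 1999.

[13] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge, U.K.: Cambridge Univ. Press, 2017.

[14] W. Beckner, "Inequalities in Fourier analysis," *Ann. of Math.*, vol. 102, no. 1, pp. 159–182, 1975.
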